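# A Critical Liquidation Cost for Market-Making

Claude

*Autonomous unpublished manuscript*

*Uniqueness of the optimal quotes and three learning rates in the discrete-time Avellaneda–Stoikov model*

**Abstract**

A market-maker holds two quotes fixed during each period, is filled at Poisson rate $Ae^{-k\delta}$ at distance $\delta$ from the price, and pays $C|q|+\gamma q^2$ to unwind the leftover inventory $q$. We ask how large this cost can be before the quotes become hard to learn. The answer is a universal constant $c_*\approx3.79$, defined through Bessel functions. The optimal quotes are unique for every $A$ and every price law satisfying a moment condition if and only if $kC\le c_*$. The same constant governs on-line learning. Let $k$ be known, let the quotes lie in a large enough box, and let $A$ and the price law vary adversarially under a large enough fixed moment bound. From fills and end-of-period prices alone, the minimax regret over $T$ periods has order $\log T$, $T^{1/3}$ or $\sqrt T$, according as $kC$ is below, at or above $c_*$. For any convex cost with bounded second differences, we characterize the threshold and obtain the rates on either side of it.

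**Keywords:** market making, liquidation costs, Skellam distribution, stochastic approximation, minimax regret

## 1 Introduction

A quoting algorithm repeats one short task many times a day, so it is natural to tune it from its own results. Fernandez-Tapia [8] develops this idea in a discrete-time version of the Avellaneda–Stoikov model [3], aiming to avoid the explicit price dynamics required by stochastic control [11]. When inventory is marked to market, [8] shows that the optimal quotes are unique and gives a stochastic-gradient recursion for them.

That paper then introduces a convex liquidation cost. For this case the recursion is only outlined. Uniqueness is addressed only for a frozen skew and for expected costs that are polynomial in the total intensity. This excludes the basic cost $C|q|$ of crossing the spread.

### 1.1 The market-maker's problem

There is a reason to doubt uniqueness for this cost. Purchases and sales offset each other, so with balanced quotes and $s$ expected fills, the expected leftover grows only like $\sqrt s$. Trading more thus lowers the cost per trade. A wide spread with few fills and a tight spread with many could both be locally optimal, and a gradient method could settle on the wrong one.

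We therefore ask: *for which liquidation costs is there a single optimum whatever the price does, and how fast can one learn when there is not?*

We find an exact criterion (Theorem 1), which reads $kC\le c_*\approx3.79$ for the cost $C|q|+\gamma q^2$ (Theorem 2). Up to the threshold, a recursion driven by the fills converges in a stationary market (Theorem 3). For this cost, the minimax regret passes through three different orders at the threshold (Theorem 4). All results assume exponential intensities and a moment bound, and the learning results assume bounded quotes.

### 1.2 On-line learning methods

Besides [8], the closest work is that of Laruelle, Lehalle and Pagès [14], on a one-sided execution problem. They give sufficient bounds on the penalty under which the cost is convex in the posting distance. Those bounds involve the price process and the range of quotes. Our criterion is two-sided, involves neither, and is also necessary.

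Regret bounds have since been proved in other market-making models. Cao et al. [6] obtain $O(\log^2T)$ in the ergodic Avellaneda–Stoikov model, with Brownian prices and known arrival rates. With one trader per round and nonparametric demand, Cesa-Bianchi et al. [7] obtain the rate $T^{2/3}$ under regularity assumptions. Order-book feedback improves this to $\tilde O(\sqrt T)$ for i.i.d. valuations [15, 20], also under inventory constraints [16]. These settings are not special cases of ours. To our knowledge, no earlier work locates a cost at which uniqueness fails or at which the minimax rate changes.

Several of our tools are borrowed:

- Using the demand rate as the decision variable is classical in revenue management [9]. See [10] for on-line gradient methods under such changes of variable.
- Step sizes adapted to curvature come from [5, 12].
- Bounding Bessel ratios through their Riccati equation is standard [18].
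- Our algorithm above the threshold combines threshold rounding for submodular functions [4, 13], side observations [1], and a bias-cancelling bonus in the spirit of [2].

### 1.3 Outline

Section 2 sets up the model. Section 3 treats uniqueness, Section 4 treats learning, and Section 5 gives a numerical example. The proofs are in the Appendix.

## 2 Problem setting

### 2.1 The one-period problem

A period lasts $\tau$ seconds. Let $(Y_t)_{t\le\tau}$ be the càdlàg displacement of the reference price since the start of the period, and let $A>0$ be the liquidity level, possibly random. For $k>0$, set

$$U_a=A\int_0^\tau e^{kY_t}dt,\qquad U_b=A\int_0^\tau e^{-kY_t}dt,\qquad Z=Y_\tau .$$

The quotes are posted at distances $\delta=(\delta_a,\delta_b)\in\mathbb R^2$ from the initial price. Given $(A,Y)$, the numbers $N_a,N_b$ of sales and purchases are independent Poisson variables with means $e^{-k\delta_a}U_a$ and $e^{-k\delta_b}U_b$. With $Q=N_b-N_a$, the expected payoff is

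$$\pi(\delta)=\mathbb E\big[N_a(\delta_a-Z)+N_b(\delta_b+Z)-\Phi(Q)\big].\tag{1}$$

This is the penalized objective of [8, Section 5]. Throughout, $\Phi:\mathbb Z\to\mathbb R$ is convex with bounded second differences:

$$w(q):=\Phi(q+1)-2\Phi(q)+\Phi(q-1)\ge0,\qquad \sup_q w(q)<\infty .$$

This covers the costs $C|q|+\gamma|q|^{1+\alpha}$ of [8], where $C,\gamma\ge0$ and $0\le\alpha\le1$.

A *market* is a law of $(A,Y)$. It is *$R$-admissible* if

$$\mathbb E\big[U_a^4+U_b^4+U_a^{-1}+U_b^{-1}+Z^4\big]\le R,\tag{2}$$

and *admissible* if this holds for some $R$. A constant $A$ with a Brownian price is an example.

### 2.2 The learning problem

In period $n$, an adversary chooses an $R$-admissible market as a function of the past $\mathcal F_{n-1}$. Write $\pi_n$ for its payoff function. Without seeing this choice, the market-maker picks $\delta_n\in[-R,R]^2$, possibly at random. The pair $(A,Y)$ is drawn independently of $\delta_n$ given the past, and the market-maker observes $(N_a,N_b,Z)$.

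The regret after $T$ periods is

$$\sup_{\delta\in[-R,R]^2}\ \mathbb E\sum_{n=1}^T\big(\pi_n(\delta)-\pi_n(\delta_n)\big).$$

We write $\mathcal R_T$ for its minimax value when $k,\Phi,R$ and $T$ are known.

## 3 Existence and uniqueness of the solution

### 3.1 An exact criterion

For $z\in[0,\infty)^2$, let $F(z)$ be the value of $\mathbb E\,\Phi(Q)$ when $N_a,N_b$ are independent Poisson variables with means $z_a,z_b$. Define

$$M(z)=\operatorname{diag}(z)^{1/2}\,\nabla^2F(z)\,\operatorname{diag}(z)^{1/2},\qquad \chi(\Phi)=\sup_z\big(-\lambda_{\min}M(z)\big).$$

The number $\chi(\Phi)\ge0$ depends on the cost alone.

**Theorem 1.**

1. *If $k\chi(\Phi)\le1$, then in every admissible market $\pi$ is a strictly concave function of $(e^{-k\delta_a},e^{-k\delta_b})$. It has exactly one critical point, which is its global maximizer.*
2. *If $k\chi(\Phi)>1$, there is an admissible market in which $\pi$ has at least two global maximizers.*

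*Proof.* See Appendix A.1. □

### 3.2 The critical constant

Let $I_q$ be the modified Bessel function of order $q$, and put

$$m(s)=se^{-s}\big(I_0(s)-I_1(s)\big).$$

**Theorem 2.** *The function $m$ has a unique maximizer $s_*>0$, and $m''(s_*)<0$. Let $c_*=1/m(s_*)$.*

1. *For all $C,\gamma\ge0$, we have $\chi(C|q|+\gamma q^2)=C/c_*$.*
2. *Every convex $C$-Lipschitz cost satisfies $\chi(\Phi)\le C/c_*$.*
3. *In general $\chi(\Phi)\le\frac13\sup w$. Moreover, $\chi(C|q|+\gamma|q|^{1+\alpha})\le C/c_*+2\gamma/3$ for $0\le\alpha\le1$.*

*Proof.* See Appendix A.2. □

Numerically, $s_*\approx0.790$ and $c_*\approx3.79$. Since $1/k$ is the optimal half-spread without costs or price moves, uniqueness is guaranteed until unwinding one unit costs about 3.79 such half-spreads. Quadratic impact does not move this threshold. Part 2 also covers the cost $C|q_0+q|$ of a market-maker who starts with inventory $q_0$.

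Above the threshold, uniqueness already fails for Brownian prices.

**Proposition 1.** *Let $\Phi(q)=C|q|+\gamma q^2$ with $kC>c_*$, and let $Y=\sigma W$ for a Brownian motion $W$. For every small enough $\sigma>0$, there is a constant $A$ for which $\pi$ has two global maximizers with $\delta_a=\delta_b$ and different spreads.*

*Proof.* See Appendix A.2. □

## 4 Stochastic algorithms

### 4.1 Stochastic gradient

The gradient used in [8] involves $A$ and the whole price path. Neither is needed. For $\kappa>0$, define

$$\begin{aligned}H_a(\kappa,\delta)&=N_a\big[1-\kappa\big(\delta_a-Z+\Phi(Q+1)-\Phi(Q)\big)\big],\\ H_b(\kappa,\delta)&=N_b\big[1-\kappa\big(\delta_b+Z+\Phi(Q-1)-\Phi(Q)\big)\big].\end{aligned}$$

**Proposition 2.** *In an admissible market, if the fills are generated by the quotes $\delta$, then $\mathbb E\,H(k,\delta)=\nabla\pi(\delta)$.*

*Proof.* See Appendix A.3. □

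With $H$ computed from the data of period $n$, and deterministic steps $\eta_n>0$, consider the recursion

$$\delta_{n+1,i}=\operatorname{Proj}_{[-R,R]}\Big(\delta_{n,i}+\eta_n\,e^{2k\delta_{n,i}}H_i(k,\delta_n)\Big),\qquad i\in\{a,b\}.\tag{3}$$

**Theorem 3.** *Suppose that $k\chi(\Phi)\le1$ and that every period has the same $R$-admissible market. If $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$, then (3) converges almost surely to the maximizer of $\pi$ on $[-R,R]^2$.*

*Proof.* See Appendix A.3. □

### 4.2 The three rates

**Theorem 4.** *Fix $k$ and $\Phi$. For every large enough $R$, as $T\to\infty$,*

$$\mathcal R_T\asymp\begin{cases}\log T&\text{if }k\chi(\Phi)<1,\\ T^{1/3}&\text{if }\Phi(q)=C|q|+\gamma q^2\text{ and }kC=c_*,\\ \sqrt T&\text{if }k\chi(\Phi)>1,\end{cases}$$

*with constants depending on $k,\Phi,R$. The upper bounds hold for every $R$. The lower bounds hold even if the market is the same in all periods and the price path and fill times are observed. In the setting of Proposition 1, the $\sqrt T$ lower bound holds with $A$ as the only unknown.*

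*Proof.* See Appendices A.3–A.5. □

The first two rates are attained by (3), with $\eta_n=\bar\eta/n$ for a large constant $\bar\eta$ and with $\eta_n=n^{-2/3}$, respectively.

The third rate needs a global search, which rests on two facts. Convexity of $\Phi$ makes $\pi$ supermodular, so it is enough to randomize along a chain of increasingly tight pairs of quotes. And discarding fills at random simulates any wider pair, so each trial informs us about the whole wider part of the chain.

### 4.3 Unknown decay rate

Call a market *$R$-moving* if, with probability at least $1/R$, the following hold together: $A\tau\ge1/R$, $\sup_t|Y_t|\le R$, and the function $t\mapsto Y_t$ has variance at least $1/R$ under the uniform law on $[0,\tau]$.

**Theorem 5.** *Suppose that $k$ is only known to lie in $[k_-,k_+]\subset(0,\infty)$. Suppose also that every market is $R$-admissible and $R$-moving, and that the price path and fill times are observed. Then the three upper bounds of Theorem 4 remain attainable, with $k_+$ in place of $k$ in the three conditions.*

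*Proof.* See Appendix A.6. □

## 5 Numerical example

Take $\Phi(q)=C|q|$, a constant $A$ and a constant price. By Proposition 2, symmetric quotes with half-spread $\psi$ are critical when

$$\psi=\frac1k+Ce^{-s}I_0(s),\qquad s=2A\tau e^{-k\psi}.$$

At $kC=c_*$, the degenerate optimum has $s=s_*$. Since $e^{-s_*}I_0(s_*)=2/c_*$ (Appendix A.2), its half-spread is exactly $3/k$. It occurs at $A\tau\approx7.93$.

The experiments of [8] use $k=0.3$ and $A\tau=27$. For this $k$ the critical cost is $C\approx12.6$. With these values, $C=20$ and a constant price, there are two local maxima. One is at $\psi\approx6.1$ and earns about $6.6$ per period. The other is at $\psi\approx21.9$ and earns about $0.2$.

## 6 Conclusion

The number $k\chi(\Phi)$ decides whether the penalized problem has a unique solution in all admissible markets, and it separates logarithmic regret from square-root regret. For a particular price law, uniqueness may persist above the threshold. We leave two questions open:

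- the exact value of $\chi(C|q|+\gamma|q|^{1+\alpha})$ for $0<\alpha<1$, and the rate exactly at that threshold;
- the corresponding threshold when inventory is carried between periods and valued by dynamic programming.

## A Proof of the main results

The letters $c,c'$ denote positive constants, independent of $n$ and $T$, which may change from line to line. In the upper bounds they depend only on $\Phi$, $R$ and $k$ (or $k_\pm$). We write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{n-1}]$.

For a Poisson variable $N$ of mean $\lambda$ and a function $f$ of polynomial growth,

$$\partial_\lambda\mathbb Ef(N)=\mathbb E[f(N+1)-f(N)],\qquad \lambda\,\mathbb Ef(N+1)=\mathbb E[Nf(N)].\tag{4}$$

### A.1 Proof of existence and uniqueness

The function $F$ is the restriction of an entire function, and (4) gives

$$\nabla^2F=\begin{pmatrix}\mathbb Ew(Q-1)&-\mathbb Ew(Q)\\-\mathbb Ew(Q)&\mathbb Ew(Q+1)\end{pmatrix}.\tag{5}$$

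So $\nabla^2F$ is bounded. Since $\Phi$ lies above an affine function, so does $F$. Set

$$G(z)=\tfrac1k(z_a\log z_a+z_b\log z_b)+F(z).$$

On the open quadrant,

$$\operatorname{diag}(z)^{1/2}\,\nabla^2G(z)\,\operatorname{diag}(z)^{1/2}=\tfrac1k\mathrm{Id}+M(z).\tag{6}$$

Hence $G$ is convex if and only if $k\chi(\Phi)\le1$.

Put $x_i=e^{-k\delta_i}$ and $\ell(x)=-\pi(\delta)$. Conditioning on $(A,Y)$ in (1) gives

$$\ell(x)=\mathbb E\,G(x_aU_a,x_bU_b)-x_a\,\mathbb E\big[U_a(\tfrac1k\log U_a-Z)\big]-x_b\,\mathbb E\big[U_b(\tfrac1k\log U_b+Z)\big].\tag{7}$$

By (2), $\ell$ is $C^2$. Its first two derivatives are bounded on compact subsets of $(0,\infty)^2$, uniformly over $R$-admissible markets. By (5), $\partial_a\partial_b\ell\le0$, so $\ell$ is *submodular*.

For $p\in\mathbb R^2$, let $\mathcal M(p)$ be the market with $A\tau=e^{k(p_a+p_b)/2}$, with $Y_t=0$ for $t<\tau$, and with $Z$ Gaussian of mean $(p_b-p_a)/2$ and variance $1$. It is admissible, and (7) becomes

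$$\pi(\delta)=\langle p,z\rangle-G(z),\qquad z=A\tau x.\tag{8}$$

**Lemma 1.** *Let $f$ be continuous and non-convex on $[0,\infty)^d$, with $f(z)/|z|\to\infty$ at infinity. Then $f-\langle p,\cdot\rangle$ has at least two minimizers for some $p$.*

*Proof.* The convex envelope $\check f$ is smaller than $f$ at some interior point $z$. By Carathéodory's theorem and superlinearity, $\check f(z)=\sum\alpha_jf(z^j)$ for a finite convex combination $z=\sum\alpha_jz^j$ with positive weights. The points $z^j$ are not all equal. If $p$ is a subgradient of $\check f$ at $z$, each of them minimizes $f-\langle p,\cdot\rangle$. □

**Proof of Theorem 1.** Let $k\chi(\Phi)\le1$, so that $G$ is convex. Suppose $G$ were affine on a segment of the open quadrant, with direction $v$. By analyticity it would be affine on the whole intersection of that line with the open quadrant. But its second derivative along the line is $\sum v_i^2/(kz_i)+O(1)$, which diverges where the line meets the boundary. So $G$ is strictly convex, and by (7) so is $\ell$.

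The function $\ell$ is the sum of $\frac1k\sum\mathbb E[U_i]\,x_i\log x_i$ and a function that is $C^1$ on the closed quadrant and lies above an affine function. So $\ell$ attains its minimum. Since $x\log x$ has slope $-\infty$ at $0$, the minimizer is interior. This proves part 1.

If $k\chi(\Phi)>1$, apply Lemma 1 to $G$. The two minimizers are interior for the same reason, and by (8) they give two optimal pairs of quotes in $\mathcal M(p)$. □

### A.2 Computing the critical constant

**Proof of Theorem 2.** Let $z\in(0,\infty)^2$ and $s=2\sqrt{z_az_b}$. By (4) and (5),

$$M(z)=\mathbb E\left[w(Q)\begin{pmatrix}N_a&-s/2\\-s/2&N_b\end{pmatrix}\right].\tag{9}$$

Given $Q=q$, the total $N_a+N_b$ equals $|q|+2j$ with probability proportional to $(s/2)^{|q|+2j}/(j!\,(j+|q|)!)$. Its conditional mean is therefore $y_q=sI_q'(s)/I_q(s)$. The conditional mean of the matrix in (9) is

$$\frac12\begin{pmatrix}y_q-q&-s\\-s&y_q+q\end{pmatrix}.$$

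Its smallest eigenvalue is $-g_q/2$, where $g_q(s)=\sqrt{s^2+q^2}-y_q(s)$. Since $w\ge0$,

$$-\lambda_{\min}M(z)\le\frac12\sum_qw(q)\,\mathbb P(Q=q)\,g_q(s).\tag{10}$$

*Step 1: $g_q<2/3$.* Bessel's equation reads $sy_q'=s^2+q^2-y_q^2$. With $\rho=\sqrt{s^2+q^2}$, it becomes

$$sg_q'=g_q^2-(2g_q-1)\rho-q^2/\rho,\qquad g_q(0+)=0.\tag{11}$$

At a first point where $g_q=2/3$, we would have

$$0\le sg_q'=\tfrac49-\tfrac\rho3-\tfrac{q^2}\rho .$$

For $q\ne0$, the right side is at most $4/9-2/\sqrt3<0$, a contradiction.

For $q=0$, the inequality forces $s\le4/3$. Comparing power series gives $I_2\le sI_1/4$. As $I_0=I_2+2I_1/s$, we get $I_1/I_0\ge4s/(8+s^2)\ge2s/5$ on that range. Then $g_0=s(1-I_1/I_0)\le s-2s^2/5\le5/8$, again a contradiction.

*Step 2: the maximum of $m$.* We have $m=e^{-s}I_0\,g_0>0$, and $m$ tends to $0$ at both ends of $(0,\infty)$. From $I_0'=I_1$ and $(sI_1)'=sI_0$,

$$m'=e^{-s}I_0\,(1-2g_0).$$

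At a critical point $g_0=1/2$, and (11) gives $sg_0'=1/4$. So $m''<0$ at every critical point, and there is exactly one, $s_*$. This also gives $e^{-s_*}I_0(s_*)=2m(s_*)$.

*Step 3: the term $q=0$ is the worst.* We have

$$\mathbb P(Q=0)\,g_0(s)=e^{-(\sqrt{z_a}-\sqrt{z_b})^2}m(s)\le m(s_*).\tag{12}$$

A Poisson law gives mass at most $1/e$ to any positive integer. Conditioning on $N_a$ if $q>0$, and on $N_b$ if $q<0$, yields $\mathbb P(Q=q)\le1/e$ for $q\ne0$. The series give $I_0(1)>5/4$ and $I_1(1)<4/7$. Hence, for $q\neq0$,

$$\mathbb P(Q=q)\,g_q(s)\le\frac2{3e}<\frac{19}{28e}<m(1)\le m(s_*).$$

A convex $C$-Lipschitz cost has $\sum w\le2C$, so (10) proves part 2.

*Step 4: parts 1 and 3.* The matrix $M$ is linear in $\Phi$, so $\chi$ is subadditive. Let $z_*=(s_*/2,s_*/2)$.

For the cost $C|q|$ we have $w=2C\,\mathbf 1_{\{0\}}$, and $(1,1)$ is an eigenvector of $M(z_*)$ with eigenvalue $-Cm(s_*)$. For the cost $q^2$, the matrix (9) is positive semidefinite and annihilates $(1,1)$ when $z_a=z_b$. With part 2, this proves part 1.

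Step 1 and (10) give $\chi\le\frac13\sup w$. The cost $|q|^{1+\alpha}$ has $w(0)=2$, and $w(q)\le1+\alpha$ for $q\ne0$ because $(t+1)^\alpha-t^\alpha\le1$ for $t\ge0$. Subadditivity completes part 3. □

**Proof of Proposition 1.** Put $\bar U_i=U_i/(A\tau)$, $\mu=\mathbb E\bar U_a=\mathbb E\bar U_b$ and $z=A\tau x$. The symmetry $W\mapsto-W$ gives

$$\pi=\tfrac\mu k\log(A\tau)\,(z_a+z_b)-\bar G(z),\tag{13}$$

where

$$\bar G(z)=\tfrac\mu k\sum_iz_i\log z_i+\mathbb E[\bar U_aZ]\,(z_a+z_b)+\mathbb EF(z_a\bar U_a,z_b\bar U_b).$$

The function $\bar G$ is symmetric, submodular and independent of $A$.

As $\sigma\to0$, dominated convergence gives $\nabla^2\bar G(z_*)\to\nabla^2G(z_*)$. By Step 4, this limit is negative in the direction $(1,1)$. So $t\mapsto\bar G(t,t)$ is non-convex for small $\sigma$. By Lemma 1, some $A$ gives two maximizers of (13) on the diagonal, and they are interior as before.

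Symmetry and submodularity give $\bar G(z_a,z_a)+\bar G(z_b,z_b)\le2\bar G(z_a,z_b)$. Hence maximizers on the diagonal are global maximizers. □

### A.3 Convergence and regret of the recursion

**Proof of Proposition 2.** Condition on $(A,Y)$, and let $\Xi(N_a,N_b)$ be the quantity in brackets in (1). The mean of $N_a$ has logarithmic derivative $-k$ in $\delta_a$. So (4) gives

$$\partial_{\delta_a}\pi=\mathbb E\big[N_a-kN_a\big(\Xi(N_a,N_b)-\Xi(N_a-1,N_b)\big)\big]=\mathbb EH_a(k,\delta).$$

The bid side is treated in the same way. □

For bounded $\kappa$ and $\delta$, both $H$ and $\partial_\kappa H$ are bounded by $c(1+N_a^2+N_b^2+Z^2)$. By (2), their second moments are bounded.

To cover Theorem 5 as well, we prove the upper bounds for algorithms that replace $k$ by an $\mathcal F_{n-1}$-measurable estimate $k_n\in[k_-,k_+]$. We assume that

$$e_n:=|k_n-k|\quad\text{satisfies}\quad\mathbb Ee_n^2\le c/n.\tag{14}$$

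When $k$ is known, take $k_n=k_-=k_+=k$. Let $K=[e^{-kR},e^{kR}]^2$.

**Lemma 2.** *Let $\beta=2$ if $k_+\chi(\Phi)<1$. Let $\beta=4$ if $\Phi(q)=C|q|+\gamma q^2$ and $k_+C=c_*$. There is $c_0>0$ such that, in every $R$-admissible market,*

$$\ell(y)\ge\ell(x)+\langle\nabla\ell(x),y-x\rangle+c_0|y-x|^\beta,\qquad x,y\in K.$$

*Proof.* We first prove this inequality for $G$, on any compact square in the open quadrant. For $\beta=2$ it follows from (6).

For $\beta=4$, the quadratic part of the cost contributes a positive semidefinite matrix to $M$. By (10) and (12), the smallest eigenvalue of (6) is then at least

$$C\big[m(s_*)-e^{-\theta^2}m(s)\big],\qquad\theta=\sqrt{z_a}-\sqrt{z_b}.$$

The pair $(s,\theta)$ is a smooth system of coordinates. The bracket vanishes only at $z_*$, where it has a non-degenerate minimum. So $\nabla^2G(z)\succeq c|z-z_*|^2\,\mathrm{Id}$ on the square. By Taylor's formula,

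$$G(z+v)-G(z)-\langle\nabla G(z),v\rangle\ge c|v|^2\int_0^1(1-t)\,|z+tv-z_*|^2dt\ge\frac c{36}|v|^4.$$

Now use (7). In both cases $G$ is convex, so its Taylor remainder is always nonnegative. By (2) and Markov's inequality, $U_a$ and $U_b$ both lie in $[1/(2R),2R]$ with probability at least $1/2$. On that event the bound for $G$ applies. □

**Proof of Theorem 3 and of the first two upper bounds.** Fix $y\in K$ and put $D_n=|x_n-y|$. Let $\xi_i=ke^{2k_n\delta_{n,i}}H_i(k_n,\delta_n)$. Then $x_{n+1,i}$ is the projection of $x_{n,i}e^{-\eta_n\xi_i}$ on $[e^{-kR},e^{kR}]$. We claim that

$$(x_{n+1,i}-y_i)^2\le(x_{n,i}-y_i)^2-2\eta_nx_{n,i}\xi_i\,(x_{n,i}-y_i)+c\eta_n^2\xi_i^2.$$

If $\eta_n|\xi_i|\le1$, this follows by expanding the exponential, since the projection is a contraction. Otherwise the last term dominates all the others when $c$ is large.

By Proposition 2, $\mathbb E_n[x_{n,i}\xi_i]=k^2\partial_i\ell_n(x_n)+O(e_n)$. Therefore

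$$\mathbb E_nD_{n+1}^2\le D_n^2-2k^2\eta_n\langle\nabla\ell_n(x_n),x_n-y\rangle+c\eta_ne_nD_n+c\eta_n^2.\tag{15}$$

For Theorem 3, $e_n=0$ and we let $y$ be the unique minimizer of $\ell$ on $K$. By convexity, the inner product in (15) is at least $\ell(x_n)-\ell(y)\ge0$. As in [17], supermartingale convergence shows that almost surely $D_n$ converges and $\sum\eta_n(\ell(x_n)-\ell(y))<\infty$. So a subsequence of $x_n$ tends to $y$, and hence $D_n\to0$.

For the regret, combine (15) with Lemma 2 and sum by parts, with the convention $\eta_0^{-1}=0$:

$$\mathbb E\sum_{n\le T}\big(\ell_n(x_n)-\ell_n(y)\big)\le\sum_{n\le T}\mathbb E\Big[\frac{\eta_n^{-1}-\eta_{n-1}^{-1}}{2k^2}D_n^2+ce_nD_n-c_0D_n^\beta+c\eta_n\Big].$$

If $\beta=2$, take $\eta_n=\bar\eta/n$ with $\bar\eta=1/(k_-^2c_0)$. The bracket is at most $c(e_n^2+1/n)$, so by (14) the sum is $O(\log T)$.

If $\beta=4$, take $\eta_n=n^{-2/3}$, so that $\eta_n^{-1}-\eta_{n-1}^{-1}\le n^{-1/3}$. By Young's inequality the bracket is at most $c(e_n^{4/3}+n^{-2/3})$. By (14) and Jensen's inequality, the sum is $O(T^{1/3})$. □

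### A.4 Learning above the threshold

We prove the bound $O(\sqrt T)$ with no condition on $\chi(\Phi)$.

Let $J=\lceil\sqrt T\rceil$ and $h=2R/J$. Identify $j\in\{0,\dots,J\}^2$ with the quotes $(R-hj_a,R-hj_b)$, and let $L_n(j)$ be the value of $-\pi_n$ there. This function is submodular. Restricting the comparator to the grid costs $O(hT)=O(\sqrt T)$.

The state of the algorithm is an array $u$ in

$$\mathcal U=\{(u_{i,l}):\ 1\ge u_{i,1}\ge\dots\ge u_{i,J}\ge1/T,\ \ i=a,b\},$$

initially with all entries equal to $1$. Period $n$ has three steps.

*Posting.* Sort the pairs $(i,l)$ by decreasing $u_{i,l}$, breaking ties by increasing $l$, and relabel them $r=1,\dots,2J$. Let $j^0=(0,0)$. Obtain $j^r$ from $j^{r-1}$ by adding $1$ on the side $i_r$ of the $r$-th pair. Draw $\omega$ uniformly in $(0,1)$, and post the quotes $\delta$ given by $j^{\#\{r:\,u_r\ge\omega\}}$.

Put $d_r=(L_n(j^r)-L_n(j^{r-1}))/h$, which is bounded. The expected loss of the period is $L_n(j^0)+h\langle u,d\rangle$. For a grid point $j$, let $v_{i,l}=\mathbf 1\{l\le j_i\}$. Then

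$$L_n(j)-L_n(j^0)=\sum_r\big[L_n(j^r\wedge j)-L_n(j^{r-1}\wedge j)\big]\ge h\langle v,d\rangle .$$

Indeed, the $r$-th term vanishes if $v_r=0$, and is at least $hd_r$ by submodularity if $v_r=1$. So the regret of the period against $j$ is at most $h\langle u-v,d\rangle$.

*Thinning.* For each $r$ with $\omega\le u_r$, draw $\tilde\delta$ uniformly on the segment between the quotes $j^{r-1}$ and $j^r$. Then $\tilde\delta\ge\delta$ on both sides. Keep each fill on side $i$ independently with probability $e^{-k_n(\tilde\delta_i-\delta_i)}$. Let $\Gamma_r$ be $H_{i_r}(k_n,\tilde\delta)$, computed from the kept fills.

Given $(A,Y)$, the kept fills have the law generated by the quotes $\delta+(k_n/k)(\tilde\delta-\delta)=\tilde\delta+O(e_n)$. Also, $d_r$ is the average of $\partial_{i_r}\pi_n$ over the segment. Proposition 2 and the bounds on $H$ and $\nabla^2\pi_n$ therefore give, on $\{\omega\le u_r\}$,

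$$\mathbb E_n[\Gamma_r\mid\omega]=d_r+O(e_n),\qquad\mathbb E_n[\Gamma_r^2\mid\omega]\le B^2,$$

for a constant $B=B(\Phi,R,k_\pm)$.

*Updating.* Let $\eta=1/(B\sqrt T)$ and

$$\hat d_r=\frac{\Gamma_r}{u_r}\,\mathbf 1\{\omega\le u_r,\ \eta|\Gamma_r|\le u_r\}-\frac{\eta B^2}{u_r}.$$

Let $\mathcal D(v,u)=\sum(v_r\log(v_r/u_r)-v_r+u_r)$ and $\tilde u_r=u_re^{-\eta\hat d_r}$. The next state $u^+$ minimizes $\mathcal D(\cdot,\tilde u)$ on $\mathcal U$.

*Analysis.* By Markov's inequality, the truncation changes the conditional mean of $\Gamma_r$ by at most $\eta B^2/u_r$. So, up to $O(e_n)$, the difference $d_r-\mathbb E_n\hat d_r$ lies in $[0,2\eta B^2/u_r]$. With $v'=\max(v,1/T)\in\mathcal U$, it follows that

$$\langle u-v,d\rangle\le\langle u-v',\mathbb E_n\hat d\rangle+2J\big(2\eta B^2+ce_n+c/T\big).\tag{16}$$

Since $u_r\ge1/T=\eta^2B^2$, we have $\eta|\hat d_r|\le2$ and $\mathbb E_n[u_r\hat d_r^2]\le4B^2$. Direct expansion gives

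$$\eta\langle u-v',\hat d\rangle=\mathcal D(v',u)-\mathcal D(v',\tilde u)+\mathcal D(u,\tilde u).$$

Optimality of $u^+$ on the convex set $\mathcal U$ gives $\mathcal D(v',\tilde u)\ge\mathcal D(v',u^+)$. Also, $e^{-t}-1+t\le2t^2$ for $|t|\le2$, so $\mathbb E_n\mathcal D(u,\tilde u)\le16J\eta^2B^2$. The initial divergence is at most $2J$.

Summing (16) over the periods, the regret against $j$ is at most

$$2Jh\Big(\frac1\eta+10\eta B^2T+c\sum_{n\le T}\mathbb Ee_n+c\Big).$$

Since $2Jh=4R$, this is $O(\sqrt T)$ by (14). □

### A.5 Lower bounds

We use the markets $\mathcal M(p)$, with $p$ in a bounded set. Let $G^*(p)=\max_z(\langle p,z\rangle-G(z))$. The maximizers are bounded, by superlinearity. They stay away from the boundary, by the first-order condition. So for large $R$, all these markets are $R$-admissible and their optimal quotes lie in $[-R,R]^2$. The regret of $\delta$ in one period is then

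$$r_p(\delta)=G^*(p)-\langle p,z\rangle+G(z)\ge0,\qquad z_i=e^{k(p_a+p_b)/2}e^{-k\delta_i}.$$

**At and above the threshold.** Fix $p$ and $v$. Put $\varepsilon=T^{-1/2}$ and $p^\pm=p\pm\varepsilon v$. A given $\delta$ corresponds to points $z^\pm$ with $|z^+-z^-|\le c\varepsilon$. Since $G(z^\pm)-\langle p,z^\pm\rangle\ge-G^*(p)$,

$$r_{p^+}(\delta)+r_{p^-}(\delta)\ge S-c\varepsilon^2,\qquad S:=G^*(p^+)+G^*(p^-)-2G^*(p).$$

In one period, the two markets differ through a Gaussian mean and two Poisson means. The fill times add no information. The Kullback–Leibler divergence is thus $O(\varepsilon^2)$ per period, and $O(1)$ over $T$ periods for any strategy.

Apply the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [19, Chapter 2] to the two laws of each $\delta_n$. It gives

$$\mathcal R_T\ge cTS-c'.\tag{17}$$

If $k\chi(\Phi)>1$, choose $p$ with two maximizers $z^1\ne z^2$, and let $v=z^1-z^2$. Test $G^*(p^+)$ at $z^1$ and $G^*(p^-)$ at $z^2$. This gives $S\ge\varepsilon|v|^2$, so (17) is of order $\sqrt T$.

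In the setting of Proposition 1, the same argument applies to (13), with $\bar G$ in place of $G$. There $v$ is parallel to $(1,1)$, so $p^\pm$ correspond to two values of $A$. The price law is unchanged, and the divergence per period is again $O(\varepsilon^2)$.

If $\Phi(q)=C|q|+\gamma q^2$ and $kC=c_*$, take $p=\nabla G(z_*)$ and $v=(1,1)$. The second derivative of $t\mapsto G(z_*+tv)$ is smooth and nonnegative, and it vanishes at $0$ by Step 4 of A.2. Hence, for small $t$,

$$G(z_*+tv)\le G(z_*)+t\langle p,v\rangle+ct^4.$$

Testing $G^*(p^\pm)$ at $z_*\pm tv$ gives $S\ge4\varepsilon t-2ct^4$. Taking $t$ to be a small multiple of $\varepsilon^{1/3}$ yields $S\ge c'\varepsilon^{4/3}$. So (17) is of order $T^{1/3}$.

**Below the threshold.** Take $p=(-\zeta,\zeta)$ with $|\zeta|\le1$. Then $z=x$, and the law of the fills does not depend on $\zeta$. On $K$, the function $G$ is strongly convex and has a Lipschitz gradient. Hence

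$$r_p(\delta)\ge c|\nabla G(x)-p|^2\ge c\big(\hat\zeta(x)-\zeta\big)^2,\qquad\hat\zeta=\tfrac12(\partial_bG-\partial_aG).$$

Now $\hat\zeta(x_n)$ is a randomized estimator of $\zeta$ from $n-1$ Gaussian observations of variance $1$. Give $\zeta$ a smooth prior supported in $[-1,1]$, with finite Fisher information $\mathcal I$. The van Trees inequality [19, Chapter 2] bounds the Bayes squared error from below by $1/(n-1+\mathcal I)$. Summing over $n$ gives $\mathcal R_T\ge c\log T$. This completes the proof of Theorem 4. □

### A.6 Estimating the decay rate

**Proof of Theorem 5.** By A.3 and A.4, it is enough to construct estimates satisfying (14), whatever quotes are posted.

Let $\nu_\kappa$ be the probability measure on $[0,\tau]$ with density proportional to $e^{\kappa Y_t}$. If $N_a\ge1$, choose one ask fill uniformly and let $t_n$ be its time. Given $A$, $Y$ and $N_a$, this time has law $\nu_k$. Define

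$$\varphi_n(\kappa)=\mathbf 1\{N_a\ge1,\ \sup|Y|\le R\}\Big(\int Y\,d\nu_\kappa-Y_{t_n}\Big).$$

Then $|\varphi_n|\le2R$ and $\mathbb E_n\varphi_n(k)=0$. When the indicator equals $1$, for $\kappa\in[k_-,k_+]$,

$$\varphi_n'(\kappa)=\operatorname{Var}_{\nu_\kappa}(Y)\ge e^{-2k_+R}\operatorname{Var}_{\nu_0}(Y).$$

On the event in the definition of an $R$-moving market, $N_a$ has conditional mean at least $e^{-2k_+R}/R$. So $\mathbb E_n\varphi_n'(\kappa)\ge c_1$, for a constant $c_1=c_1(R,k_+)>0$.

Starting from any $k_1\in[k_-,k_+]$, set

$$k_{n+1}=\operatorname{Proj}_{[k_-,k_+]}\Big(k_n-\frac{\varphi_n(k_n)}{c_1n}\Big).$$

Then $\mathbb Ee_{n+1}^2\le(1-2/n)\,\mathbb Ee_n^2+4R^2/(c_1n)^2$, and (14) follows by induction. □
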